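# Pairwise ranking: under bounded noise with a hard edge, the best Hadamard power is proportional to the number of items

Claude

*Autonomous unpublished manuscript*

**Abstract.** HodgeRank, Principal Eigenvector and Tropical Eigenvector are the members $k=0,1,\infty$ of one family of methods, which rank by the principal eigenvector of the $k$-th Hadamard power of the comparison matrix. We find the best member as the number $n$ of items tends to infinity. The noise is i.i.d., symmetric and bounded, and its density approaches a value $g>0$ at a Hölder rate at the edge of its support. The best power is $k\sim gn$, where the score errors have order $1/n$ and a Gumbel limit law. Powers $k=o(n)$ have errors of larger order, and every other limiting ratio $k/n$ adds independent noise to the Gumbel law. We describe these laws by Hutchinson's delayed logistic equation, whose delay is random in the case of Tropical Eigenvector. If the noise bound is known, the best power can be computed from the data.

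## 1. Introduction

Suppose that $n$ items are compared in pairs, and that we want a score for each. On an additive scale the data form a skew-symmetric matrix $A$. On a multiplicative scale they form the matrix $X=(e^{A_{ij}})$. Three standard score vectors are the HodgeRank vector $h(A)$ of row means [1], the principal eigenvector $v(X)$ [2], and the tropical (max-plus) eigenvector $m(A)$ [3]. Tran [4] proved that for $n\ge4$ any two of them can produce any two rankings.

Let $X^{(k)}=(X_{ij}^k)$, and let $\lambda(X^{(k)})$ be its principal eigenvalue. The *Perron family* consists of the score vectors
$$V_k(A)=\tfrac1k\log v(X^{(k)}),\qquad 0<k<\infty,$$
defined up to an additive constant. They tend to $V_0:=h$ as $k\to0$ [5], and to $V_\infty:=m$ as $k\to\infty$ whenever $m$ is unique [6]. As observed in [5], the choice of method thus becomes an optimization over $k$.

**Problem.** We observe $A_{ij}=s_i-s_j+\epsilon_{ij}$, where $s$ is the true score vector and $\epsilon$ is skew-symmetric noise. What is the error of $V_k(A)$, and which $k$ is best?

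This is the statistical comparison asked for in Problems 1 and 3 of [4]. We solve it as $n\to\infty$ for noise with a *hard edge*.

**(H)** The $\epsilon_{ij}$, $i<j$, are independent with a common even density $f$ that vanishes outside $[-1,1]$. For some $g>0$ and $\gamma\in(0,1]$, we have $f(1-t)=g+O(t^\gamma)$ as $t\downarrow0$.

Uniform noise satisfies (H) with $g=1/2$. Symmetrically truncated normal noise is another example. Under (H), $m(A)$ is almost surely unique.

Let $p_n(k,\delta)$ be the probability that $V_k$ ranks item 1 below item 2 when $s_1-s_2=\delta/(gn)$. It does not depend on the other scores. Our main result is the following.

**Theorem 1.1.** *Assume (H), fix $\delta>0$, and let $k_n\in[0,\infty]$ be any deterministic sequence.*

1. *We have $\liminf p_n(k_n,\delta)\ge 1/(1+e^\delta)$. Moreover, $p_n(k_n,\delta)\to1/(1+e^\delta)$ if and only if $k_n/(gn)\to1$.*
2. *If $k_n=o(n)$, as for HodgeRank and Principal Eigenvector, then $p_n(k_n,\delta)\to1/2$. For Tropical Eigenvector, $p_n(\infty,\delta)$ has a limit strictly between $1/(1+e^\delta)$ and $1/2$.*
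3. *Almost surely there is a unique $\hat k>0$ with $\lambda(X^{(\hat k)})=e^{\hat k}$. This data-dependent power satisfies $p_n(\hat k,\delta)\to1/(1+e^\delta)$.*

So none of the three classical methods is best. The reason is an exact description of the errors. Consider Hutchinson's equation [7], written in the form
$$F'(x)=(1-F(x))\,F(x+c),\qquad F(0)=\tfrac12. \tag{1}$$
It has at most one nondecreasing solution $F_c:\mathbb R\to[0,1]$, and such a solution is a distribution function (Lemma 3.1).

Let $E$ be a standard exponential variable. For $\beta\in(0,\infty]$, let $\mu_{\beta,c}$ be the law of a variable $Y$, independent of $E$, such that $Y+\beta^{-1}\log E$ has distribution function $F_c$. There is at most one such law, since the characteristic function of $\log E$ has no zeros.

Put $\kappa(\beta)=(\log\beta)/\beta$ for $\beta\le e$, and $\kappa(\beta)=1/e$ for $\beta\ge e$. Let $C\in(0,1/e]$ be a random variable with
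$$\mathbb P(C>t)=\exp\Big(-\sum_{r\ge3}\frac{r^{r-1}t^r}{r!}\Big),\qquad 0\le t<1/e. \tag{2}$$
It has an atom of mass $\exp(-1+e^{-1}+e^{-2})\approx0.61$ at $1/e$.

**Theorem 1.2.** *Assume (H), and let $k_n\in(0,\infty]$ be deterministic with $k_n/(gn)\to\beta\in(0,\infty]$. Put $c=\min(C,\kappa(\beta))$.*

1. *The law $\mu_{\beta,c}$ exists almost surely. For a suitable random choice of the additive constant, the empirical distribution of the errors $gn\,(s_i-V_{k_n}(A)_i)$, $1\le i\le n$, converges in law to $\mu_{\beta,c}$.*
2. *For each such $c$, $\mu_{\beta,c}$ is the law of $-\log E+Z$ with $Z$ independent of $E$. The variable $Z$ is constant if and only if $\beta=1$.*

For $\beta\le1$ the limit is deterministic. For $\beta>1$, and in particular for Tropical Eigenvector, it is random, because one short cycle of comparisons can change the error distribution of all the items. For $\beta\ge e$ the delay no longer depends on $\beta$.

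Earlier comparisons of the methods rest largely on examples, axioms and simulation; see the survey [8]. A perturbation bound for $v$ near a consistent matrix appears in [5]. The tropical eigen*value* is an extremal cycle mean. For i.i.d. exponential weights its law was found by Mathieu and Wilson [9] and refined by Ding, Sun and Wilson [10]. Formula (2) is the law in [9] with 2-cycles removed.

For eigenvectors of sparse random digraphs, distributional fixed-point equations are proved for the stationary law of the random walk in [11], and derived by the cavity method in [12]. Our proof instead bounds the joint density of the eigenvector, in the spirit of the Kac–Rice formula. This needs no spectral gap, so it works up to the tropical limit. Adding $\beta^{-1}\log E$ to obtain an equation free of $\beta$ is an idea of Derrida and Spohn [13]. The splitting in Theorem 1.2(2) adapts the martingale connection of Chauvin, Klein, Marckert and Rouault [14].

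Section 2 rescales the Perron family and collects its deterministic properties. Section 3 studies the limit laws, and Section 4 the distribution of the eigenpair. In Section 5 we prove the theorems and compute how often the methods disagree. Section 6 lists open problems.

## 2. The Perron family

**Notations.** Put $\ell=\log n$, $R=\ell^5$ and $L=\ell^6$. We always assume that $n$ is large, and "w.h.p." means with probability tending to one. The variables $E,E_1,E_2,\dots$ are independent standard exponentials. The *soft minimum* is
$$\operatorname{smin}_j a_j=-\beta^{-1}\log\sum_j e^{-\beta a_j},$$
read as the minimum when $\beta=\infty$. For $n$ terms it lies between $\min a_j-\ell/\beta$ and $\min a_j$, and it increases strictly with $\beta$.

### 2.1. Rescaling

Diagonal conjugation gives $V_k(A)=s+V_k(\epsilon)$. For all $i,j$, including $i=j$, put
$$\xi_{ij}=gn(1-\epsilon_{ij})\ge0,\qquad \beta=\frac{k}{gn},\qquad y=gn\,(s-V_k(A)).$$
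For $k>0$ the eigenvector equation becomes
$$y_i+c=\operatorname{smin}_j(\xi_{ij}+y_j),\qquad 1\le i\le n, \tag{3}$$
where $\lambda(X^{(k)})=e^{k-\beta c}$ for finite $k$.

By Perron–Frobenius, for any real array $\xi$ and any finite $\beta>0$, equation (3) determines $c=c(\beta)$, and determines $y$ up to a constant. We call $(y,c)$ the *eigenpair*. The law of $\epsilon$ is invariant under relabeling, so
$$p_n(k,\delta)=\mathbb P(y_1-y_2>\delta)=\mathbb E\,\frac{\#\{(i,j):y_i-y_j>\delta\}}{n(n-1)}. \tag{4}$$

### 2.2. Properties of the eigenpair

Regard $\xi_{ij}$ as the length of the edge $i\to j$. Let $C_n$ be the least mean edge length of a directed cycle, which is the min-plus eigenvalue of $\xi$.

**Lemma 2.1.** *The function $c(\beta)$ is continuous and strictly increasing, tends to $-\infty$ as $\beta\to0$, and satisfies $C_n-\ell/\beta\le c(\beta)\le C_n$.*

**Proof.** The Perron root is continuous in the entries. By the Collatz–Wielandt inequalities, for any vector $z$, the number $c$ lies between the least and the greatest of the numbers $\operatorname{smin}_j(\xi_{ij}+z_j)-z_i$. Take for $z$, in turn, the eigenvector at a smaller $\beta$, the zero vector, and a min-plus eigenvector. ∎

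Call a nonnegative array *well connected* if every vertex can be reached from every other by a path of at most $6\ell$ edges, each of length at most $\ell^2$. Call an edge *short* if its length is less than $L$.

**Lemma 2.2.** *Let $\xi$ be well connected and $\ell^{-2}\le\beta<\infty$.*

1. *We have $|c|\le\ell^3$ and $\max y-\min y\le12\ell^4$.*
2. *Suppose that $\xi'\wedge L=\xi\wedge L$ entrywise, $\beta'\ge\ell^{-2}$, and $|\beta'-\beta|\le e^{-\beta L}$. Let $(y',c')$ be the eigenpair of $\xi'$ at $\beta'$, and normalize $y_n=y'_n=0$. Then $\|y-y'\|_\infty\le1/n$ and $|c-c'|\le1/n$.*

**Proof.** (1) We have $0\le C_n\le\ell^2$, so Lemma 2.1 bounds $c$. Now sum $y_i-y_j\le\xi_{ij}-c$ along a connecting path.

(2) The matrix $P_{ij}=e^{-\beta(\xi_{ij}+y_j-y_i-c)}$ is stochastic, as is its analogue $P'$. Put $\eta=e^{-\beta L/2}$. By part (1), the edges that are not short carry mass at most $\eta$ in each row of $P$ and of $P'$.

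Put $r_i=e^{\beta y_i-\beta'y'_i}$ and $a=e^{\beta c-\beta'c'}$. On short edges, $P_{ij}r_j=a\,r_iP'_{ij}e^{(\beta'-\beta)\xi_{ij}}$. Hence
$$(1-2\eta)\,a r_i\le\sum_{j:\,\xi_{ij}<L}P_{ij}r_j\le(1+2\eta)\,a r_i.$$
Taking $i$ with $r_i$ largest, and then smallest, gives $|a-1|\le3\eta$. The nonnegative numbers $u_i=1-r_i/\max r$ therefore satisfy $P_{ij}u_j\le u_i+5\eta$ on every short edge.

Follow a connecting path from a vertex with $u_i=0$ to any vertex $j$. By part (1), the product of the entries of $P$ along it is at least $e^{-\beta R}$. Thus
$$u_j\le30\ell\eta e^{\beta R}\le e^{-\beta L/3}.$$
Since $r_n=1$, both $|\beta y_j-\beta'y'_j|$ and $|\beta c-\beta'c'|$ are at most $2e^{-\beta L/3}$. The claim follows because $\beta L\ge\ell^4$. ∎

**Lemma 2.3.** *Under (H), $\xi$ is well connected w.h.p.*

**Proof.** Keep the edges of length at most $\ell^2$. Each edge between distinct vertices is kept with probability $(1+o(1))\ell^2/n$, and the edges from a set to a disjoint set are independent.

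The probability that some set of $r\le n/2$ vertices has at most $r/2$ out-neighbors outside itself is at most $\sum_{r\ge1}n^{3r/2}e^{-r\ell^2/5}=o(1)$. The same holds for in-neighbors. So w.h.p. every out-ball and in-ball of radius $3\ell$ has more than $n/2$ vertices, and any two such balls meet. ∎

## 3. The limit laws

The first lemma belongs to the theory of the smoothing transform [15]. We give a direct proof.

**Lemma 3.1.** *For each real $c$, equation (1) has at most one nondecreasing solution $F:\mathbb R\to[0,1]$. Any such solution is a distribution function.*

**Proof.** The limits $a$ of $F$ at $\pm\infty$ satisfy $a(1-a)=0$, so $F$ is a distribution function. The function $G=1-F$ solves the linear equation $G'=-F(\cdot+c)G$, so it is positive. With $H=-\log G$,
$$H(x)=\int_{-\infty}^{x+c}(1-e^{-H(t)})\,dt. \tag{5}$$
If $c<0$ and $H$ vanishes up to $x$, then it vanishes up to $x+|c|$, and hence everywhere. So $H>0$ in this case. In all cases $F'(0)=F(c)/2>0$. It therefore suffices to show that any two solutions are translates of each other.

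*Case $c\ge0$.* For $x\ge0$ we have $G'\le-G/2$, so $G$ is integrable at $+\infty$. Since $(x+\log G)'=G(x+c)$, after a translation
$$x+\log G(x)=-\int_{x+c}^\infty G.$$
For two solutions so translated, $u=|\log G_1-\log G_2|$ satisfies $u(x)\le\int_x^\infty(G_1+G_2)u$. Gronwall's inequality gives $u=0$.

*Case $c=-d<0$.* Let $\theta>0$ solve $\theta e^{\theta d}=1$. Put $\varphi(z)=z-1+e^{-z}$, which lies in $[0,z^2/2]$ for $z\ge0$. The function
$$I(x)=H(x)+\theta\int_{x-d}^xe^{\theta(x-t)}H(t)\,dt$$
satisfies $I'=\theta I-\varphi(H(x-d))$. Hence the derivative of $\log(e^{-\theta x}I)$ lies in $[-H/2,0]$. By (5), $H$ is integrable at $-\infty$. So $D(x)=e^{-\theta x}H(x)\le e^{-\theta x}I(x)$ is bounded.

Let $S_j$ be a random walk with steps distributed as $d+E/\theta$. Equation (5) reads
$$D(x)=\mathbb ED(x-S_1)-e^{-\theta x}\int_{-\infty}^{x-d}\varphi(H).$$
The subtracted term is nonnegative and $O(e^{\theta x})$. Thus $\mathbb ED(x-S_j)$ increases to a bounded function $U(x)=D(x)+O(e^{\theta x})$ with $U(x)=\mathbb EU(x-S_1)$.

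By the Choquet–Deny theorem, a bounded harmonic function of a random walk on $\mathbb R$ whose step has a density is constant. So $D$ has a positive limit at $-\infty$, which a translation makes equal to 1.

For two solutions so translated, $u=|D_1-D_2|$ is bounded and tends to 0 at $-\infty$. Since $1-e^{-z}$ is 1-Lipschitz for $z\ge0$, equation (5) gives $u(x)\le\mathbb Eu(x-S_j)\to0$. ∎

**Lemma 3.2.** *Whenever $\mu_{\beta,c}$ exists, it is the law of $-\log E+Z$ with $Z$ independent of $E$. The variable $Z$ is constant if and only if $(\beta,c)=(1,0)$.*

**Proof.** With $G=1-F_c$, equation (1) gives $(e^xG)'=e^xG(x)G(x+c)$. That is,
$$G(x)=\int_0^\infty e^{-t}G(x-t)G(x-t+c)\,dt.$$
So independent variables $W,W'$ with distribution function $F_c$ satisfy $W\overset d=E+\min(W,W'-c)$. For any numbers $a_j$,
$$\min_j\,(a_j+\beta^{-1}\log E_j)\overset d=\operatorname{smin}_ja_j+\beta^{-1}\log E. \tag{6}$$
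Cancelling the characteristic function of $\beta^{-1}\log E$, we obtain, for independent $Y,Y'$ with law $\mu_{\beta,c}$,
$$Y\overset d=E+\operatorname{smin}(Y,Y'-c). \tag{7}$$

We claim that for every $N\ge0$,
$$Y\overset d=\sum_{r=1}^N\frac{E_r}{r}+Z_N,\qquad Z_N=\operatorname{smin}_{0\le j\le N}(Y_j-c\,d_j).$$
Here the $Y_j$ are i.i.d. copies of $Y$, the $d_j$ are random integers, and the three families $(E_r)$, $(Y_j)$, $(d_j)$ are independent.

The case $N=0$ is trivial. To pass from $N-1$ to $N$, expand each of the $N$ copies in $Z_{N-1}$ by (7), and pull out the least of the $N$ exponentials. It has the law of $E_N/N$ and is independent of its index. By lack of memory, the other $N-1$ terms are again independent copies of $Y$, while the selected term splits in two. This proves the claim.

The sum $\sum_{r\le N}E_r/r$ is distributed as the maximum of $N$ standard exponentials. After subtracting $\log N$ it converges in law to $-\log E$, whose characteristic function has no zeros. By Lévy's continuity theorem, $Z_N+\log N$ converges in law to some $Z$. This gives the decomposition.

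For $(\beta,c)=(1,0)$ we have $1-F_0(x)=1/(1+e^x)$, which is the tail of $\log E_1-\log E_2$. So $Z=0$.

Conversely, suppose that $Z$ is constant. Then (7) holds when $e^{-Y}$ is standard exponential. For finite $\beta$ this says
$$E\overset d=U\,(E_1^\beta+e^{\beta c}E_2^\beta)^{1/\beta},$$
with $U$ independent and uniform on $[0,1]$. Taking $\beta$-th moments gives $e^{\beta c}=\beta$. We also have $E\overset d=U(E_1+E_2)$, and the characteristic function of $\log U$ has no zeros. Hence
$$(E_1^\beta+\beta E_2^\beta)^{1/\beta}\overset d=E_1+E_2.$$

If $\beta\ne1$, there are $a,b\ge0$ with $a+b<1<a^\beta+\beta b^\beta$. For $\beta>1$ take $a=0$ and $b$ near 1. For $\beta<1$ take $b$ small and $a=1-2b$. The left side then exceeds $t$ with probability at least $e^{-(a+b)t}$, while the right side does so with probability $(1+t)e^{-t}$. This is impossible for large $t$. So $\beta=1$ and $c=0$.

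For $\beta=\infty$ the same cancellation gives $\max(E_1,e^cE_2)\overset d=E_1+E_2$. This is false, because the tail of the left side is a linear combination of exponentials. ∎

## 4. Distribution of the eigenpair

### 4.1. The eigenvector

For $y\in\mathbb R^n$, let $\nu_y$ be the law of $\operatorname{smin}_j(\xi_j^*+y_j)$, where the $\xi_j^*$ are fresh independent exponentials of mean $n$. For an eigenpair $(y,c)$ put
$$\Delta=\sup_t\Big|\tfrac1n\#\{i:y_i+c\le t\}-\nu_y(-\infty,t]\Big|.$$
If the rows of $\xi$ were independent of $y$, equation (3) would make $\Delta$ small. The key step is to show that it is small despite the dependence. We first treat a model without skew-symmetry.

**Lemma 4.1.** *Let all $n^2$ entries of $\xi$ be independent exponentials of mean $n$. For fixed $\alpha\in(0,1/2)$ and large $n$, uniformly in $\beta\in[\ell^{-2},\infty)$,*
$$\mathbb P(\xi\text{ is well connected and }\Delta>2\alpha)\le e^{-n\alpha^2/5}.$$

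**Proof.** *A bound on the joint density.* Write $\xi_{ij}=\tau_i+\zeta_{ij}$ with $\tau_i=\min_j\xi_{ij}$. By lack of memory, the $\tau_i$ are i.i.d. standard exponentials, independent of $\zeta$. Put $\Psi_i(y)=\operatorname{smin}_j(\zeta_{ij}+y_j)$.

Normalize $y_n=0$, and encode the eigenpair by the vector $x=y+c\mathbf 1$. Thus $c=x_n$ and $y=y(x)=x-x_n\mathbf 1$. Equation (3) becomes
$$\tau_i=x_i-\Psi_i(y(x))=x_i+x_n-\Psi_i(x).$$
For fixed $\zeta$, the map $x\mapsto\tau$ is a smooth bijection of $\mathbb R^n$, by Perron–Frobenius. Its derivative is $I-P+\mathbf 1e_n^T$, where $P=(\partial_j\Psi_i)$ is a positive stochastic matrix.

The determinant of this derivative is the sum of the $n$ principal cofactors of $I-P$. By the matrix-tree theorem, the $i$-th cofactor is the total $P$-weight of the spanning trees directed toward $i$. It is positive and at most $\prod_{j\ne i}\sum_rP_{jr}=1$. So the Jacobian lies in $(0,n]$.

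Changing variables, and then averaging over the independent rows of $\zeta$, we find that the density of $x$ is at most
$$n\prod_{i=1}^np_{y(x)}(x_i),\qquad\text{where}\quad p_y(t)=\mathbb E\big[e^{-(t-\Psi_1(y))}\mathbf 1\{t>\Psi_1(y)\}\big]. \tag{8}$$
Here $p_y$ is the density of $\nu_y$. Note that $p_y\le1$ and that $e^tp_y(t)$ is nondecreasing.

*Removing the dependence on $y$.* If $\xi$ is well connected, then $x\in[-R,R]^n$ by Lemma 2.2. Put $\vartheta=\alpha^2/16$. Cover $[-R,R]$ by $N=O(R/\vartheta)$ consecutive intervals $I_a$ of length $\vartheta$, with union $W$.

Given $y$, define a step function $q$ on $W$ as follows. Its integral over $I_a$ is $e^{2\vartheta}\nu_y(I_a+\vartheta)$, rounded up to a multiple of $\vartheta/N$. The two properties of $p_y$ give
$$p_y\le q\ \text{ on }W,\qquad \int_Wq\le1+4\vartheta,\qquad \int_{J\cap W}q\le\nu_y(J)+6\vartheta$$
for every half-line $J$. At most $(2N/\vartheta+1)^N=e^{o(n)}$ functions $q$ arise. For each, choose a probability density $\hat q$ that equals $q/(1+4\vartheta)$ on $W$.

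If $\Delta>2\alpha$, then some half-line $J$ contains more than a fraction $\nu_y(J)+2\alpha$ of the $x_i$. This fraction exceeds $\int_{J\cap W}\hat q+\alpha$. So the empirical distribution function of $x$ differs somewhere by more than $\alpha/2$ from the distribution function of $\hat q$.

For an i.i.d. sample from $\hat q$, that event has probability at most $2e^{-n\alpha^2/2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality [16]. Integrating (8) and summing over $q$ bounds the probability in the lemma by
$$n\,e^{o(n)}(1+4\vartheta)^n\cdot2e^{-n\alpha^2/2}\le e^{-n\alpha^2/4+o(n)}.\qquad∎$$

Because this bound is exponentially small, it survives the passage to skew-symmetric noise.

**Corollary 4.2.** *Assume (H). Let $\beta_n$ be either deterministic in $[\ell^{-2},\infty)$, or an arbitrary random variable in $[1/2,2]$. Then $\Delta\to0$ in probability.*

**Proof.** Form $\xi'$ by keeping the short entries of $\xi$, and replacing each other entry by $L$ plus an independent exponential of mean $n$. The likelihood ratio of $\xi'$ with respect to the model of Lemma 4.1 depends only on $\xi\wedge L$. It is a product of the following factors.

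- Each diagonal entry contributes $e^{L/n}$.
- A pair $\{i,j\}$ with one short edge contributes $1+O((L/n)^\gamma)$, by (H).
- A pair with no short edge contributes $(1-2\mathbb P(\xi_{12}<L))e^{2L/n}\le\exp O((L/n)^{1+\gamma})$.

No pair has two short edges, since $\xi_{ij}+\xi_{ji}=2gn$. W.h.p. there are at most $2nL$ short edges, and then the ratio is at most $e^{o(n)}$. By Lemmas 2.3 and 4.1, the discrepancy $\Delta$ of $\xi'$ tends to zero in probability. By a union bound, this holds simultaneously for all $\beta$ in a grid of mesh $e^{-2L}$ in $[1/2,2]$.

Now apply Lemma 2.2(2), with $\beta'=\beta_n$ in the deterministic case and with the nearest grid point in the random case. The soft minimum is 1-Lipschitz in $y$ and $\ell$-Lipschitz in $1/\beta$, and $p_y\le1$. So the two discrepancies differ by $O(1/n)$. ∎

### 4.2. The eigenvalue

Part (1) below follows the argument of [9]. Part (2) locates the spectral radius through the reverse characteristic polynomial, as Coste [17] does for sparse digraphs.

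**Lemma 4.3.** *Assume (H).*

1. *$C_n$ converges in law to $C$.*
2. *For fixed $\beta\in(0,\infty)$, we have $c(\beta)\ge\min(C_n,(\log\beta)/\beta)-o_{\mathbb P}(1)$.*

**Proof.** By (H), $n\,\mathbb Ee^{-\beta\xi_{12}}\to1/\beta$. Cycles with one or two edges have mean $gn$, and every longer cycle has independent edges.

Fix $N$. Call a cycle *small* if it has between 3 and $N$ edges, each of length at most $N$. Two distinct small cycles that meet span more edges than vertices, and cannot use an edge in opposite directions. The expected number of such configurations is $O(1/n)$, and the same holds for any bounded family of distinct small cycles that are not disjoint. In particular, w.h.p. the small cycles are vertex-disjoint.

(1) For fixed $r\ge3$ and $t>0$, the expected number of $r$-cycles with mean at most $t$ is asymptotic to
$$\frac{n^r}{r}\cdot\frac{(rt)^r}{r!\,n^r}=\frac{r^{r-1}t^r}{r!}.$$
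Overlapping cycles are negligible, so the factorial moments show that these counts converge jointly to independent Poisson variables.

For $t>1/e$ their means have infinite sum, so $C_n\le t$ w.h.p. For $t<1/e$, the expected number of such $r$-cycles is at most
$$\big(n\,\mathbb Ee^{-e(\xi_{12}-t)}\big)^r=(e^{et-1}+o(1))^r,$$
uniformly in $r\ge3$. Long cycles are therefore negligible, and (2) follows.

(2) Fix $t<(\log\beta)/\beta$ and $\alpha>0$. By taking $t$ in a finite grid, it suffices to show that
$$\mathbb P(C_n>t+\alpha,\ c(\beta)\le t)\to0.$$
The matrix $M_{ij}=e^{-\beta(\xi_{ij}-t)}$ has Perron root $e^{\beta(t-c)}$. For a cycle $\pi$, let $w(\pi)$ be the product of its entries in $M$. Then
$$\det(I-uM)=\sum_{\mathcal F}\prod_{\pi\in\mathcal F}\big(-u^{|\pi|}w(\pi)\big),$$
where $\mathcal F$ runs over the families of vertex-disjoint cycles.

Let $T$ be the total weight of all cycles, and $T'$ that of the cycles that are not small. Since $n\,\mathbb EM_{12}\to e^{\beta t}/\beta<1$, the expectation $\mathbb ET$ is bounded, and $\limsup_n\mathbb ET'\to0$ as $N\to\infty$.

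Suppose that $C_n>t+\alpha$ and that the small cycles are disjoint. Then $w(\pi)\le e^{-\beta\alpha}$ for every cycle. For $u\in[0,1]$, the families of small cycles contribute
$$\prod_{\pi\text{ small}}\big(1-u^{|\pi|}w(\pi)\big)\ge e^{-bT},$$
where $b$ depends only on $\beta\alpha$. All other families together contribute at most $T'e^T$ in absolute value.

The probability that $T'e^T\ge e^{-bT}$ tends to zero as $n\to\infty$ and then $N\to\infty$. Outside that event the determinant has no zero in $[0,1]$. The Perron root of $M$ is then less than 1, which means $c>t$. ∎

## 5. Proof of Theorems 1.1 and 1.2

We may assume that $k_n$ is finite. Indeed, by [6], an infinite $k_n$ can be replaced by a finite one, at least $n^2$, that changes $y$ by at most $1/n$ with probability at least $1-1/n$. We write $c_n$ for the eigenvalue in (3).

**Lemma 5.1.** *Consider a deterministic sequence of well-connected arrays, of sizes $n\to\infty$, and finite $\beta_n$. Suppose that $\beta_n\to\beta\in(0,\infty]$, $c_n\to c\in\mathbb R$ and $\Delta\to0$. Then $\mu_{\beta,c}$ exists, and the empirical distribution of $y$, suitably centered, converges to it. If $\beta<e$, then $c\le(\log\beta)/\beta$.*

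**Proof.** Let $K(x)=1-\exp(-e^{\beta_nx})$, the distribution function of $\beta_n^{-1}\log E$. Put $F_n(x)=\frac1n\sum_jK(x-y_j)$, and center $y$ so that $F_n(0)=1/2$. Then $\|y\|_\infty\le R$ by Lemma 2.2.

Convolve the two distributions in the definition of $\Delta$ with $K$. By (6),
$$1-F_n(x)=\prod_j(1-a_j)+O(\Delta),\qquad a_j=\frac1n\int_0^\infty e^{-u/n}K(x+c_n-y_j-u)\,du.$$
Fix $x$. Since $K(z)\le\min(1,e^{\beta_nz})$, we have $a_j=O(R/n)$, and deleting the factor $e^{-u/n}$ changes $a_j$ by $O(R^2/n^2)$. Thus $1-F_n(x)=\exp(-\int_{-\infty}^{x+c_n}F_n)+o(1)$. For $x'<x$ it follows that
$$1-F_n(x)=(1-F_n(x'))\exp\Big(-\int_{x'+c_n}^{x+c_n}F_n\Big)+o(1).$$

Every pointwise subsequential limit of $F_n$ therefore solves (1). By Helly's theorem and Lemma 3.1, $F_n\to F_c$. Divide the characteristic functions by $\Gamma(1+it/\beta_n)$, which is that of $K$. Lévy's theorem then shows that $\mu_{\beta,c}$ exists and is the limit.

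Now let $\beta<e$, and write $F=F_c$. Since $0\le K'\le\beta_nK$, the function $\theta=F'/F$ lies in $[0,\beta]$. By (1),
$$\theta(x)=(1-F(x))\exp\int_x^{x+c}\theta.$$
Let $x\to-\infty$. If $c<0$, we obtain $\beta\ge e^{c\beta}$, as required. If $c\ge0$, the lower limit $\theta_*$ of $\theta$ satisfies $e^{c\theta_*}\le\theta_*\le\beta$. Hence $c\le(\log\theta_*)/\theta_*\le(\log\beta)/\beta$. ∎

**Proof of Theorem 1.2.** By Lemma 2.1, $c(\beta')\le c_n\le C_n$ for every fixed $\beta'<\beta$ and large $n$. Let $\beta'$ increase to $\min(\beta,e)$. Lemma 4.3 gives
$$\min(C_n,\kappa(\beta))-o_{\mathbb P}(1)\le c_n\le C_n\le 1/e+o_{\mathbb P}(1).$$
In particular $c_n$ is tight. Also $\xi$ is well connected w.h.p., and $\Delta\to0$ in probability.

If $\beta<e$, then $c_n\le\kappa(\beta)+o_{\mathbb P}(1)$. Otherwise we could select a sequence of realizations contradicting the last assertion of Lemma 5.1. So in all cases
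$$c_n=\min(C_n,\kappa(\beta))+o_{\mathbb P}(1), \tag{9}$$
and $c_n$ converges in law to $c$.

By Skorokhod's theorem we can couple the arrays so that the hypotheses of Lemma 5.1 hold almost surely. This proves part (1). Part (2) is Lemma 3.2, since $\beta=1$ gives $c=0$. ∎

**Proof of Theorem 1.1.** Passing to subsequences, it is enough for parts (1) and (2) to treat the first three cases below.

**For $\beta_n\to\beta\in(0,\infty]$.** By (4) and Theorem 1.2,
$$p_n(k_n,\delta)\to\mathbb P(\Lambda+Z-Z'>\delta).$$
Here $Z,Z'$ are conditionally i.i.d. given $c$, and $\Lambda$ is an independent logistic variable, the difference of two Gumbel variables. By symmetry the limit equals $\frac12-\frac12\mathbb P(|\Lambda+Z-Z'|\le\delta)$.

The logistic density is positive, even, and strictly decreasing on $(0,\infty)$. So $z\mapsto\mathbb P(|\Lambda+z|\le\delta)$ is positive and has its only maximum at 0. The limit is therefore less than $1/2$ and at least $\mathbb P(\Lambda>\delta)=1/(1+e^\delta)$. Equality holds exactly when $Z=Z'$ almost surely, that is, when $\beta=1$.

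**For $\ell^{-2}\le\beta_n\to0$.** We show that the $\nu_y$-mass of an interval of fixed length tends to zero, uniformly in $y$ and in the position of the interval. Corollary 4.2 and exchangeability then give $\mathbb P(|y_1-y_2|\le\delta)\to0$, so that $p_n\to1/2$.

Sort the $\xi_j^*$ increasingly. The successive gaps $T_r$, starting from 0, are independent exponentials of means $n/(n-r+1)$. They are independent of the uniformly random order of the indices.

Fix $N$, and put $S=T_1+\dots+T_N$ and $\Phi=\operatorname{smin}_j(\xi^*_j+y_j)$. Let $\Phi_0$ be the value of $\Phi$ when $T_1,\dots,T_N$ are replaced by zero. Let $w$ be the share of the first $N$ terms in the sum $e^{-\beta_n\Phi_0}$. Then
$$e^{-\beta_nS}\le e^{-\beta_n(\Phi-\Phi_0)}\le w+(1-w)e^{-\beta_nS},$$
and hence $0\le\Phi_0+S-\Phi\le w\,(e^{\beta_nS}-1)/\beta_n$.

For any fixed $N'>N$, consider the sum of $e^{-\beta_ny_j}$ over the first $N'$ indices. The share of the first $N$ indices in this sum has mean $N/N'$. Moreover, $w$ is at most $e^{\beta_n(T_1+\dots+T_{N'})}$ times that share. Since $N'$ is arbitrary, $w\to0$ in probability, uniformly in $y$.

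Thus $\Phi=\Phi_0+S+o_{\mathbb P}(1)$, with $S$ independent of $\Phi_0$. The variable $S$ converges in law to a Gamma variable of shape $N$, whose density tends uniformly to zero as $N\to\infty$. This proves the claim.

**For $0\le\beta_n\le\ell^{-2}$.** Write $k=k_n$. Put
$$B_{ij}=\frac1k\Big(\frac{e^{k\epsilon_{ij}}}{\mathbb Ee^{k\epsilon_{12}}}-1\Big),\qquad\sigma_k^2=\operatorname{Var}B_{12},$$
with $B=\epsilon$ if $k=0$. By (H), $\mathbb Ee^{k\epsilon_{12}}\sim ge^k/k$ as $k\to\infty$. So $B_{ij}$ is bounded uniformly in $k$, and $\sigma_k^2\asymp1/(1+k)$. In particular $n\sigma_k^2\to\infty$. We claim that
$$V_k(\epsilon)_1-V_k(\epsilon)_2=\frac1n\sum_{j\ge3}(B_{1j}-B_{2j})+o_{\mathbb P}(\sigma_k/\sqrt n). \tag{10}$$

This is clear for $k=0$. For $k>0$ we need the Perron vector $v$ of $\frac1n\mathbf 1\mathbf 1^T+D$, where $D=kB/n$. Apart from its bounded diagonal, $B$ is a sum over pairs $\{i,j\}$ of independent bounded centered matrices, with variance parameter at most $n\sigma_k^2$. The matrix Bernstein inequality [18] gives $\|B\|=O(\sigma_k\sqrt{n\ell}+\ell)$ w.h.p., so $\|D\|=O(\ell^{-1/2})$.

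By the Bauer–Fike theorem and continuity of the spectrum, the Perron root is $\rho=1+O(\|D\|)$. Scale $v$ to have mean $\rho$. Then $v=\mathbf 1+Dv/\rho$, so
$$v=\mathbf 1+D\mathbf 1+r,\qquad\|r\|_2=O(\|D\|\,\|D\mathbf 1\|_2)=o_{\mathbb P}(k\sigma_k).$$
By exchangeability, $r_1$ and $r_2$ are $o_{\mathbb P}(k\sigma_k/\sqrt n)$. Also $(D\mathbf 1)_i=O_{\mathbb P}(k\sigma_k/\sqrt n)=o_{\mathbb P}(1)$. Taking logarithms proves (10).

By Lindeberg's theorem, (10) is asymptotically normal with variance $2\sigma_k^2/n$. Since $\delta/(gn)=o(\sigma_k/\sqrt n)$, we get $p_n\to1/2$. This completes parts (1) and (2).

**For the data-dependent power.** The equation $\lambda(X^{(k)})=e^k$ says that $c(\beta)=0$. Since $C_n>0$ almost surely, Lemma 2.1 gives a unique root $\hat\beta$.

By (9), for every fixed $\alpha\in(0,1)$ we have $c(1-\alpha)<0<c(1+\alpha)$ w.h.p. So $\hat\beta\to1$ in probability. The random case of Corollary 4.2 and Lemma 5.1 show that the empirical distribution of $y$ tends to $\mu_{1,0}$, the Gumbel law. Since $\hat\beta$ depends only on $\epsilon$ and is invariant under relabeling, (4) still applies. This proves part (3). ∎

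### 5.1. Comparison with other methods

We can now say how often Tropical Eigenvector disagrees with the other two classical methods on a given pair.

**Corollary 5.2.** *Assume (H) and fix $k\in[0,\infty)$. For any sequence of score vectors, the probability that $V_k(A)$ and $m(A)$ order items 1 and 2 differently is*
$$\mathbb P\Big(\mathcal N>\frac{|s_1-s_2|}{\sigma_k}\sqrt{\frac n2}\Big)+o(1),$$
*where $\mathcal N$ is standard normal.*

**Proof.** Pass to a subsequence on which $n(s_1-s_2)$ converges in $[-\infty,\infty]$. If the limit is infinite, then $m$ orders the pair correctly w.h.p. by Theorem 1.2, and (10) gives the formula.

If the limit is finite, we must show that the probability tends to $1/2$. By Lemma 2.2(2) and the continuity of the limit law, the order chosen by $m$ agrees w.h.p. with a function of $\xi\wedge L$. Condition on $\xi\wedge L$. The terms in (10) remain independent. All but $O_{\mathbb P}(L)$ of them are conditioned only on an event of probability $1-O(L/n)$. So the same central limit theorem holds conditionally, and $V_k$ chooses each order with conditional probability tending to $1/2$. ∎

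For uniform noise, no method outside the Perron family can improve on the scale $1/n$.

**Proposition 5.3.** *Let the noise be uniform on $[-1,1]$, and let $s_1-s_2=\delta/(gn)$ with $\delta>0$ fixed. Obtain $s'$ from $s$ by exchanging $s_1$ and $s_2$. Every rule for ordering items 1 and 2 errs, under $s$ or under $s'$, with probability at least $\frac12e^{-2\delta}-o(1)$.*

**Proof.** The two laws of $A$ are uniform on congruent boxes. Their intersection occupies a fraction $(1-\delta/n)^{2(n-2)}(1-2\delta/n)\to e^{-2\delta}$ of each. On the intersection, any answer is wrong for $s$ or for $s'$. ∎

The best Hadamard power gets below this error probability at the gap $(2\delta+\log2)/(gn)$.

## 6. Discussions and Open Problems

Theorem 1.1 gives exact asymptotic optimality within the Perron family. Against all methods we have shown optimality only of the scale, and only for uniform noise. The right eigenvector at $k\sim gn$ uses only the entries of each row whose noise is near $+1$, although the entries near $-1$ are equally informative.

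**Problem 1:** *Does the two-sided score $\frac12(V_{gn}(A)-V_{gn}(A^T))$ attain the exponent $2\delta$ of Proposition 5.3 as $\delta\to\infty$?*

This would follow if the left and right errors were asymptotically independent. The change of variables in Lemma 4.1 handles only one eigenvector at a time.

**Problem 2:** *What is the best power when $f(1-t)$ behaves like $t^a$ with $a\ne0$?*

Both Lemma 3.2 and Lemma 4.1 use the lack of memory of the exponential law, which corresponds to $a=0$.

**Problem 3:** *How far apart must the scores be for $V_{gn}$ to recover the entire ranking?*

Theorem 1.2 describes typical items, while exact recovery depends on the extreme ones. The logistic tail suggests a threshold gap of $(\log n)/(gn)$ for equally spaced scores.

## 7. Summary

We compared all members of the Perron family under i.i.d. symmetric bounded noise with a hard edge, as the number of items grows. HodgeRank and Principal Eigenvector have errors of order $n^{-1/2}$. Tropical Eigenvector has errors of order $n^{-1}$, with a limit law given by Hutchinson's equation with a random delay. All three are beaten by the power $k\sim gn$, whose errors are Gumbel and which can be found by solving $\lambda(X^{(k)})=e^k$.

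## References

[1] X. Jiang, L.-H. Lim, Y. Yao, Y. Ye, Statistical ranking and combinatorial Hodge theory, Mathematical Programming 127 (2011) 203–244.

[2] T. L. Saaty, The Analytic Hierarchy Process, McGraw-Hill, New York, 1980.

[3] L. Elsner, P. van den Driessche, Max-algebra and pairwise comparison matrices, Linear Algebra and its Applications 385 (2004) 47–62.

[4] N. M. Tran, Pairwise ranking: choice of method can produce arbitrarily different rank order, arXiv:1103.1110 (2011).

[5] N. M. Tran, HodgeRank is the limit of Perron Rank, arXiv:1201.4632 (2012).

[6] M. Akian, R. Bapat, S. Gaubert, Asymptotics of the Perron eigenvalue and eigenvector using max-algebra, Comptes Rendus de l'Académie des Sciences, Série I 327 (1998) 927–932.

[7] G. E. Hutchinson, Circular causal systems in ecology, Annals of the New York Academy of Sciences 50 (1948) 221–246.

[8] S. Bozóki, L. Csató, Theoretical properties of the eigenvector method, arXiv:2603.24274 (2026).

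[9] C. Mathieu, D. B. Wilson, The min mean-weight cycle in a random network, arXiv:1201.3955 (2012).

[10] J. Ding, N. Sun, D. B. Wilson, Supercritical minimum mean-weight cycles, arXiv:1504.00918 (2015).

[11] C. Bordenave, P. Caputo, J. Salez, Random walk on sparse random digraphs, arXiv:1508.06600 (2015).

[12] F. L. Metz, I. Neri, Localization and universality of eigenvectors in directed random graphs, arXiv:2007.13672 (2020).

[13] B. Derrida, H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, Journal of Statistical Physics 51 (1988) 817–840.

[14] B. Chauvin, T. Klein, J.-F. Marckert, A. Rouault, Martingales and profile of binary search trees, arXiv:math/0410211 (2004).

[15] G. Alsmeyer, J. D. Biggins, M. Meiners, The functional equation of the smoothing transform, Annals of Probability 40 (2012) 2069–2105.

[16] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability 18 (1990) 1269–1283.

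[17] S. Coste, Sparse matrices: convergence of the characteristic polynomial seen from infinity, arXiv:2106.00593 (2021).

[18] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012) 389–434.
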